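\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{A short proof of the edge bound\\ for Gomory corner polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chirkov, Veselov, Gribanov, Malyshev and Zolotykh proved that a Gomory corner
polyhedron of dimension $n\geq2$ and lattice determinant $\delta$ has at most
$2n6^n(1+\log_2 2\delta)^{2n-3}$ one-dimensional faces. We give a short
self-contained proof. A single injection shows that every vertex has at most
$n(n-1)(1+\log_2 2\delta)^{n-2}$ neighbours. Summing over the vertices gives
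their theorem, with $\binom{n+1}{2}$ in place of $2n6^n$.
\end{abstract}

\section{Introduction}

Let $L\subseteq\ZZ^n$ be a lattice of rank $n$ and determinant $\delta$, let
$b\in\ZZ^n\setminus L$, and put
\[
  G=(b+L)\cap\RR^n_{\geq0}.
\]
The set $\conv(G)$ is known as a \emph{Gomory corner polyhedron}
\cite{Gomory}. For $n=1$ it is a half-line and has no proper one-dimensional
face, so we assume $n\geq2$ throughout.

The vertices of $\conv(G)$ are usually counted by sorting their coordinates
into dyadic intervals. This method goes back to Shevchenko \cite{Shevchenko}
and, in a different form, to Hayes and Larman \cite{HayesLarman}. It shows
that there are at most $(1+\log_2\delta)^{n-1}$ vertices. By a lower bound of
Veselov, the exponent cannot be reduced; see Zolotykh's survey
\cite[Section~3]{Zolotykh}.

Squaring the vertex bound gives an edge bound with exponent $2n-2$. One
logarithmic factor was recently removed.

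\begin{theorem}[Chirkov, Veselov, Gribanov, Malyshev and Zolotykh \cite{CVGMZ}]
\label{thm:known}
The polyhedron $\conv(G)$ has at most $2n6^n\cdot(1+\log_2 2\delta)^{2n-3}$
one-dimensional faces.\footnote{Another version of \cite{CVGMZ} counts only the
bounded one-dimensional faces and has the factor $n6^n/2$.
Theorem~\ref{thm:main} implies that statement too.}
\end{theorem}

We give a simpler proof, which also makes the leading factor quadratic in $n$.
It uses only basic facts about faces of polyhedra, and none of the results
quoted above.

\begin{theorem}\label{thm:main}
For $n\geq2$, the polyhedron $\conv(G)$ has at most
\[
  \binom{n+1}{2}\cdot(1+\log_2 2\delta)^{2n-3}
\]
one-dimensional faces, bounded or unbounded.
\end{theorem}

\subsection{Motivation}

B\'ar\'any, Howe and Lov\'asz \cite{BHL} asked for upper bounds on the number
of faces of positive dimension of an integer hull. Corner polyhedra, which
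describe integer hulls of translated rational simplicial cones, are a basic
case of this question. It is therefore useful to see exactly where the saving
in Theorem~\ref{thm:known} comes from.

The proof in \cite{CVGMZ} groups the edges $\{p,q\}$ by the dyadic box that
contains $p+q$. It splits each group into $3^n$ classes according to the
coordinates in which $p$ or $q$ is small, and estimates the classes case by
case. It then shows that each diagonal of boxes carries at most one nonempty
group.

We show that the saving already occurs at each vertex. Fix $p$ and anchor the
dyadic scale at $p$. Then one can normalize two entries of the dyadic index of
a neighbour $q$ and still recover $q$ (Lemma~\ref{lem:degree}). This bounds the
degree of $p$, and the groups, the classes and their separate estimates are no
longer needed.

Two ideas are borrowed from \cite{CVGMZ}: reflecting a vertex in the midpoint
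of an edge (Lemma~\ref{lem:reflection}), and sliding dyadic indices along a
diagonal. Lemma~\ref{lem:separation} and the vertex count are Shevchenko's
argument. The new steps are to anchor the scale at an endpoint and to slide
only the positive entries of the index.

\subsection{Notation and definitions}

Inequalities between vectors are coordinatewise. We call a one-dimensional
face an \emph{edge} if it is bounded and an \emph{extreme ray} otherwise. The
two endpoints of an edge are \emph{neighbours}. Write $V$ for the vertex set of
$\conv(G)$, and put
\[
  m=1+\lceil\log_2\delta\rceil\leq 1+\log_2 2\delta .
\]

Let $G_0=G\cap[0,\delta-1]^n$. Since $\delta\ZZ^n\subseteq L$, we have
$G=G_0+\delta\ZZ^n_{\geq0}$, and hence
\begin{equation}\label{eq:structure}
  \conv(G)=\conv(G_0)+\RR^n_{\geq0},\qquad V\subseteq G_0 .
\end{equation}

Fix an arbitrary vertex $p$. The \emph{index} of a vertex $v$ relative to $p$
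is the vector $t(v)\in\ZZ^n$ with entries
\[
  t_k(v)=\left\lceil\log_2\frac{v_k+1}{p_k+1}\right\rceil .
\]
As $1\leq v_k+1\leq\delta$, all values of $t_k$ lie in a set $T_k$ of $m$
consecutive integers, and $0=t_k(p)\in T_k$. For $u,v\in V$ we have
\begin{align}
  t_k(v)\leq 0      &\iff v_k\leq p_k,      \label{eq:sign}\\
  t_k(v)<t_k(u)     &\implies v_k<u_k,      \label{eq:less}\\
  t_k(v)\leq t_k(u) &\implies v_k\leq 2u_k. \label{eq:double}
\end{align}
The first two are immediate. In the third, the hypothesis gives
$v_k+1<2(u_k+1)$, and both sides are integers.

\section{An upper bound on the numbers of vertices and extreme rays}

\begin{lemma}\label{lem:reflection}
Let $u,w\in V$ be equal or neighbours. If $v\in V$ and $v\leq u+w$, then
$v\in\{u,w\}$.
\end{lemma}

\begin{proof}
The point $v'=u+w-v$ is nonnegative and lies in $b+L$, so $v'\in G$. The
midpoint of $v$ and $v'$ lies in the face $[u,w]$ of $\conv(G)$. Hence $v$ lies
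in this face and, being a vertex, equals $u$ or $w$.
\end{proof}

\begin{lemma}\label{lem:separation}
If $u,v\in V$ and $t(v)\leq t(u)$, then $v=u$. In particular, two vertices
whose indices differ in at most one entry are equal.
\end{lemma}

\begin{proof}
By \eqref{eq:double} we have $v\leq2u$, and Lemma~\ref{lem:reflection} applies
with $w=u$. Two vectors that differ in at most one entry are comparable.
\end{proof}

\begin{proposition}\label{prop:rays}
There are at most $m^{n-1}$ vertices and at most $nm^{n-1}$ extreme rays.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:separation}, a vertex is determined by the first $n-1$
entries of its index. By \eqref{eq:structure}, every extreme ray leaves a
vertex in one of the $n$ positive coordinate directions.
\end{proof}

\section{An upper bound on vertex degrees
(proof of \texorpdfstring{Theorem~\ref{thm:main}}{Theorem 2})}

\begin{lemma}\label{lem:degree}
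Every vertex $p$ has at most $n(n-1)m^{n-2}$ neighbours.
\end{lemma}

\begin{proof}
Take indices relative to $p$, and let $q$ be a neighbour of $p$. By
Lemma~\ref{lem:separation}, $t(q)$ is incomparable with $t(p)=0$, so it has
both a positive and a negative entry. Form the \emph{label} of $q$ from $t(q)$
by the following rule:
\begin{quote}
lower all positive entries by the same amount, so that the smallest of them
becomes $1$, and replace the first nonpositive entry by $0$.
\end{quote}
For example, the index $(3,-2,5,-1)$ gives the label $(1,0,3,-1)$.

The $k$th entry of the label lies between $0$ and $t_k(q)$, and hence in $T_k$.
Some entry equals $0$ and some other entry equals $1$. So there are at most
$n(n-1)m^{n-2}$ labels, and it suffices to show that two neighbours $q,q'$ with
the same label are equal.

Let $J$ be the set of positions at which the common label is positive. Both
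$t(q)$ and $t(q')$ are positive exactly on $J$. Their difference $t(q)-t(q')$
equals a constant $c$ on $J$ and has at most one nonzero entry outside $J$. If
$c=0$, then $q=q'$ by Lemma~\ref{lem:separation}. Otherwise we may assume
$c>0$. Then $q'_k<q_k$ for $k\in J$ by \eqref{eq:less}, and $q'_k\leq p_k$ for
$k\notin J$ by \eqref{eq:sign}. Thus $q'\leq p+q$. Since $q'\neq p$,
Lemma~\ref{lem:reflection} gives $q'=q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each edge has two endpoints. By Proposition~\ref{prop:rays} and
Lemma~\ref{lem:degree}, the number of edges and extreme rays together is at
most
\[
  \frac12\,m^{n-1}\cdot n(n-1)m^{n-2}+nm^{n-1}
  \leq\binom{n+1}{2}m^{2n-3}
  \leq\binom{n+1}{2}(1+\log_2 2\delta)^{2n-3},
\]
where we used $n-1\leq 2n-3$.
\end{proof}

Since $\binom{n+1}{2}\leq 2n6^n$, this also proves Theorem~\ref{thm:known}.

\end{document}
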